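# The Critical Weight of the Taylor Term in a Modified Fletcher-Reeves Method: Sharp Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alhawarat, Masmali, Masmali, Al-Baali and Ismail used a Taylor expansion to motivate adding the vector $(f_k-f_{k-1})s_{k-1}/\|s_{k-1}\|^2$ to a conjugate gradient (CG) direction. We ask what this term does to the speed of the method, and how much of it should be added. We add it with a weight $\theta\ge0$ to the Fletcher-Reeves direction and truncate the resulting CG parameter at zero.

On strictly convex quadratics of arbitrary dimension and condition number $\kappa$, with exact line search, the worst-case number of iterations per digit has order $\kappa^{1/2}$ for $0<\theta<1$, order $\kappa^{2/3}$ for $\theta=1$, and order $\kappa$ for $\theta>1$. On nonconvex functions with a bounded level set and Lipschitz gradient and Hessian, with a strong Wolfe line search whose curvature parameter is below $1/2$, the worst-case number of iterations needed to reach gradient norm $\epsilon$ is $\exp(\Theta(\epsilon^{-2}))$ for $\theta<1$ and $O(\epsilon^{-8})$ for $\theta\ge1$. The exponent $8$ is sharp at $\theta=1$, already in three variables. Thus $\theta=1$ is the only weight that is both accelerated in the first setting and polynomial in the second.

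**2020 Mathematics Subject Classifications:** 65K05, 90C30, 90C60

**Key Words and Phrases:** Conjugate gradient method, Fletcher-Reeves method, Taylor approximation, Worst-case complexity, Acceleration

## 1. Introduction

Conjugate gradient (CG) methods are a standard tool for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

when $f$ is smooth and $n$ is large. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. The iteration is

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{2}$$

The step $\alpha_k>0$ is taken from the strong Wolfe-Powell (SWP) line search

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{3}$$

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{4}$$

Throughout, $0<\delta<\sigma<\frac12$ are fixed. On a strictly convex quadratic, the exact line search satisfies both conditions.

Fletcher and Reeves (FR) [8] chose

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},$$

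which gives the method of Hestenes and Stiefel [10] on quadratics with exact steps. Al-Baali [1] proved global convergence of the FR method under the SWP line search, and Gilbert and Nocedal [9] extended this to all $|\beta_k|\le\beta_k^{FR}$. These results give no polynomial rate; see the survey of Wright [20]. Powell [17] observed that FR can take long runs of tiny steps, and Das Gupta et al. [7] obtained nonasymptotic bounds for strongly convex functions.

Polynomial bounds are usually obtained by adding safeguards. Chan-Renous-Legoubin and Royer [4] use a restart test. Kimiaei and Babaie-Kafaki [14] enforce sufficient descent and a bound on $\|d_k\|/\|g_k\|$. The method of Neumaier et al. [16] combines $O(\epsilon^{-2})$ complexity with finite termination on quadratics. For convex functions, Karimi and Vavasis [13] switch to accelerated gradient steps when progress is insufficient.

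Other authors put function values into the CG parameter, for example Li et al. [15] and Iiduka and Narushima [11]. Dai and Kou [5] use them to decide when to restart. Recently, Alhawarat et al. [2, Section 2] were led by a Taylor expansion to the direction

$$d_k=-g_k+\beta_kd_{k-1}+\theta\,\frac{f_k-f_{k-1}}{\|s_{k-1}\|^2}\,s_{k-1} \tag{5}$$

with $\theta=1$, although the same vector has the coefficient $2$ in their expansion. They then replaced $f_k-f_{k-1}$ by a gradient expression, so the direction (5) itself was not analysed. Unlike that replacement, and unlike the correction in [15], the last term of (5) does not vanish on a quadratic with exact steps. It destroys conjugacy, and the classical theory of CG no longer applies.

We determine its effect when $\beta_k=\beta_k^{FR}$ in (5) and the total coefficient of $d_{k-1}$ is truncated at zero (Algorithm 1 below). We use two worst-case iteration counts, both taken over all dimensions.

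- $Q_\theta$ is the number of iterations needed to reduce $f-\min f$ by a factor $\epsilon\le\frac12$, on strictly convex quadratics with condition number at most $\kappa$, with exact line search.
- $N_\theta$ is the number needed to reach $\|g_k\|\le\epsilon$ with arbitrary SWP steps, on functions with a bounded level set and Lipschitz gradient and Hessian (Assumption 1, with fixed constants).

**Main Theorem.** *For fixed $\theta$, the following hold as $\kappa\to\infty$ in the second column and as $\epsilon\to0$ in the third.*

| Weight | $Q_\theta$ | $N_\theta$ |
|---|---|---|
| $0<\theta<1$ | $\Theta(\kappa^{1/2}\log\frac1\epsilon)$ | $\exp(\Theta(\epsilon^{-2}))$, also for $\theta=0$ |
| $\theta=1$ | $\Theta(\kappa^{2/3}\log\frac1\epsilon)$ | $\Theta(\epsilon^{-8})$ |
| $\theta>1$ | $\Theta(\kappa\log\frac1\epsilon)$ | $O(\epsilon^{-8})$, and $\Theta(\epsilon^{-8})$ if $\theta<\frac1{2\delta}$ |

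The second column follows from Theorems 3.1 and 3.2, and the third from Theorems 4.1 and 4.2. The two transitions occur at the same weight, whatever the values of $\delta$ and $\sigma$.

To our knowledge, the only previous guarantee for this method is $\liminf\|g_k\|=0$, which follows from [9]. The table is a classification and does not claim a faster solver: the safeguarded method of [16], for instance, has a better nonconvex exponent. The proof also gives a sharp statement on how far the parameter of linear CG can be lowered without losing the $\sqrt\kappa$ rate (Remark 3.1).

## 2. The Taylor-corrected CG method related to $\beta_k^{FR}$

Since $s_{k-1}=\alpha_{k-1}d_{k-1}$, the last term of (5) is a multiple of $d_{k-1}$. With $y_+=\max\{y,0\}$, we define

$$\beta_k^\theta=\left(\beta_k^{FR}-\theta\,\frac{f_{k-1}-f_k}{\alpha_{k-1}\|d_{k-1}\|^2}\right)_+ . \tag{6}$$

The truncation is our addition. It keeps the method in the class $|\beta_k|\le\beta_k^{FR}$ of [2, 9].

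**Algorithm 1**

**Step 1.** Choose $x_0$, $\theta\ge0$ and a stopping test. Put $d_0=-g_0$ and $k=0$.

**Step 2.** Stop if $g_k=0$ or the stopping test holds.

**Step 3.** Find $\alpha_k>0$ satisfying (3) and (4), and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** Put $d_{k+1}=-g_{k+1}+\beta_{k+1}^\theta d_k$, increase $k$ by one, and return to Step 2.

The analysis uses the scalars

$$u_k=\frac1{\|g_k\|^2},\quad t_k=\frac{\|d_k\|^2}{\|g_k\|^4},\quad c_k=-\frac{g_k^Td_k}{\|g_k\|^2},\quad \ell_k=\frac{g_{k+1}^Td_k}{|g_k^Td_k|},\quad \rho_k=\frac{f_k-f_{k+1}}{\alpha_k|g_k^Td_k|}. \tag{7}$$

We have $c_0=1$ and $t_0=u_0$. For a descent direction, (3) and (4) say that $\rho_k\ge\delta$ and $|\ell_k|\le\sigma$. The next lemma follows the arguments of Al-Baali [1] and of Dai and Yuan [6].

**Lemma 2.1.** *Consider (2) with SWP steps and $\beta_k=\zeta_k\beta_k^{FR}$, where $0\le\zeta_k\le1$. Then*

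$$c_k=1-\zeta_k\ell_{k-1}c_{k-1},\qquad t_k=(2c_k-1)u_k+\zeta_k^2t_{k-1}, \tag{8}$$

*and the sufficient descent condition holds in the form*

$$\frac{1-2\sigma}{1-\sigma}\le c_k\le\frac1{1-\sigma}. \tag{9}$$

*The choice $\beta_k=\beta_k^\theta$ corresponds to*

$$\zeta_k=\left(1-\theta\rho_{k-1}c_{k-1}\frac{u_k}{t_{k-1}}\right)_+ . \tag{10}$$

**Proof.** Multiplying $d_k+g_k=\beta_kd_{k-1}$ by $g_k^T$ gives the first identity in (8), and taking squared norms gives the second. The first implies $|c_k-1|\le\sigma c_{k-1}$, and (9) follows by induction. Dividing (6) by $\beta_k^{FR}$ gives (10). ∎

If all $\ell_k=0$, then $c_k=1$ and Algorithm 1 satisfies

$$t_k=u_k+t_{k-1}\left(1-\theta\rho_{k-1}\frac{u_k}{t_{k-1}}\right)_+^2 . \tag{11}$$

When the truncation is inactive, this reads

$$t_k=t_{k-1}+(1-2\theta\rho_{k-1})u_k+\theta^2\rho_{k-1}^2\frac{u_k^2}{t_{k-1}}. \tag{12}$$

An exact step on a quadratic has $\rho_k=\frac12$, so the middle term changes sign at $\theta=1$.

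## 3. Convergence Properties for Quadratic Functions

In this section $f(x)=\frac12x^TAx$, where $A$ is symmetric with spectrum in $[\mu,L]$, $\mu>0$ and $\kappa=L/\mu$. Every strictly convex quadratic has this form after a translation and the subtraction of a constant. The line search is exact, so

$$g_{k+1}^Td_k=0,\qquad \alpha_k=\frac{\|g_k\|^2}{d_k^TAd_k},\qquad f_k-f_{k+1}=\tfrac12\alpha_k\|g_k\|^2 .$$

The next lemma replaces conjugacy. Its proof shows that two identities of Hestenes and Stiefel [10] survive as inequalities when the parameter is lowered. For unperturbed CG, related identities are used by Karimi and Vavasis [12] to prove the $\sqrt\kappa$ rate without polynomials.

**Lemma 3.1.** *If $0\le\beta_k\le\beta_k^{FR}$ for all $k$, then, as long as $g_k\ne0$,*

$$f_k-f_{k+1}\ge\frac{\|g_k\|^2}{2L},\qquad t_k\le\frac1{2\mu f_k}. \tag{13}$$

**Proof.** Put $w_k=d_k^TAd_{k-1}$, with $d_{-1}=0$ and $\beta_0=0$. Using $g_k=\beta_kd_{k-1}-d_k$, $g_{k+1}=g_k+\alpha_kAd_k$ and the exactness of the steps, we get

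$$g_{k+1}^Tg_k=\beta_kg_{k+1}^Td_{k-1}=\alpha_k\beta_kw_k .$$

Therefore

$$\alpha_kw_{k+1}=d_{k+1}^T(g_{k+1}-g_k)=\beta_{k+1}\|g_k\|^2-\|g_{k+1}\|^2+g_{k+1}^Tg_k\le\alpha_k\beta_kw_k .$$

Since $w_0=0$, all $w_k\le0$. It follows that

$$L\|g_k\|^2\ge g_k^TAg_k=d_k^TAd_k-2\beta_kw_k+\beta_k^2d_{k-1}^TAd_{k-1}\ge d_k^TAd_k .$$

Thus $\alpha_k\ge1/L$, which proves the first inequality.

Next we show by induction that

$$-x_k^Td_k\ge2f_k\frac{\|d_k\|^2}{\|g_k\|^2}. \tag{14}$$

Equality holds for $k=0$. If (14) holds for $k$, then

$$-x_{k+1}^Td_k\ge\left(2f_k-\alpha_k\|g_k\|^2\right)\frac{\|d_k\|^2}{\|g_k\|^2}=2f_{k+1}\frac{\|d_k\|^2}{\|g_k\|^2}.$$

Using $x_{k+1}^Tg_{k+1}=2f_{k+1}$ and $0\le\beta_{k+1}\le\beta_{k+1}^{FR}$, we obtain

$$-x_{k+1}^Td_{k+1}\ge2f_{k+1}\left(1+\frac{\beta_{k+1}\|d_k\|^2}{\|g_k\|^2}\right)\ge2f_{k+1}\left(1+\frac{\beta_{k+1}^2\|d_k\|^2}{\|g_{k+1}\|^2}\right)=2f_{k+1}\frac{\|d_{k+1}\|^2}{\|g_{k+1}\|^2}.$$

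This proves (14). By the Cauchy-Schwarz inequality, $4f_k^2t_k\le\|x_k\|^2\le2f_k/\mu$. ∎

**Theorem 3.1.** *Consider (2) with exact line search and any parameters $\beta_k\in[\beta_k^\theta,\beta_k^{FR}]$, where $\beta_k^\theta$ is evaluated along the run. For all $j\ge0$ and $m\ge1$,*

$$f_{j+m}\le f_j\cdot\begin{cases}\left(1+(1-\theta)m^2/\kappa\right)^{-1},&0\le\theta<1,\\[2pt] \left(1+m^{3/2}/(\sqrt2\,\kappa)\right)^{-1},&\theta=1,\\[2pt] (1-1/\kappa)^m,&\theta>1.\end{cases}$$

**Proof.** We may assume $f_{j+m}>0$. The last bound follows from (13) and $\|g_k\|^2\ge2\mu f_k$. For the other two, Lemma 2.1 gives

$$t_k\ge u_k+t_{k-1}\left(1-\frac{\theta u_k}{2t_{k-1}}\right)_+^2 .$$

*Case 1: $\theta<1$.* Since $(1-y)_+^2\ge1-2y$, we have $t_k\ge t_{k-1}+(1-\theta)u_k$.

*Case 2: $\theta=1$.* If $2t_{k-1}\ge u_k$, then $t_k\ge t_{k-1}+u_k^2/(4t_{k-1})$. Otherwise $t_k\ge u_k>2t_{k-1}$. In both situations $t_k^2\ge t_{k-1}^2+\frac12u_k^2$.

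Thus $t_k^p-t_{k-1}^p\ge a\,u_k^p$, where $(p,a)=(1,1-\theta)$ in Case 1 and $(p,a)=(2,\frac12)$ in Case 2. This also holds for $k=0$ if we put $t_{-1}=0$. Summing, and using Jensen's inequality and (13), we find

$$\frac1{(2\mu f_{j+m})^p}\ge t_{j+m-1}^p\ge a\sum_{k=j}^{j+m-1}\|g_k\|^{-2p}\ge\frac{a\,m^{p+1}}{\left(\sum_{k=j}^{j+m-1}\|g_k\|^2\right)^p}\ge\frac{a\,m^{p+1}}{\left(2L(f_j-f_{j+m})\right)^p}.$$

Hence $f_j/f_{j+m}\ge1+a^{1/p}m^{1+1/p}/\kappa$. ∎

So $f$ is halved within $O(\kappa^{1/2})$, $O(\kappa^{2/3})$ and $O(\kappa)$ steps, respectively. To prove that these orders are sharp, we construct runs that start with $d_0=-g_0$ and in which $f$ decreases by exactly the same factor at every step. The next lemma supplies their spectral measure.

**Lemma 3.2.** *Let $r,\xi\in(0,1)$ and $\eta=r\xi^3$. Define polynomials in $X$ by $p_0=1$, $p_1=X-\eta$ and $p_{k+1}=Xp_k-p_{k-1}$. There is a probability measure $\nu$ supported in $|X|\le\xi+\xi^{-1}$ such that, for all $k\ge0$,*

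$$\int p_k^2\,d\nu=\xi^{-2k},\qquad\int p_kp_{k+1}\,d\nu=r\xi\left(1-\xi^{-2k-2}\right). \tag{15}$$

**Proof.** Let $J$ be the infinite symmetric tridiagonal matrix with diagonal $(\eta,0,0,\dots)$ and off-diagonal entries $1$. Then $\|J\|\le2$, and $p_k(J)$ maps the zeroth basis vector to the $k$th. The spectral measure $\nu_0$ of $J$ at the zeroth basis vector is therefore supported in $[-2,2]$, and $\int p_jp_k\,\phi\,d\nu_0=\phi(J)_{jk}$ for every continuous $\phi$.

For $0<|z|<1$, put

$$X_z=z+z^{-1},\qquad U_z=\frac{1-\eta z}{1-z^2},\qquad V_z=U_z-1=\frac{z(z-\eta)}{1-z^2},\qquad P_z(X)=\frac{1-z^2}{1-zX+z^2}.$$

The recurrence gives $p_k(X_z)=U_zz^{-k}-V_zz^k$. Fix $k$ and apply $X_z-J$ to the square-summable vector with entries $p_{\min(j,k)}(X_z)z^{\max(j,k)}$, $j\ge0$. The result vanishes except in position $k$, where it equals

$$z^k\left(p_{k+1}(X_z)-zp_k(X_z)\right)=U_z(z^{-1}-z).$$

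Since $P_z(J)=(z^{-1}-z)(X_z-J)^{-1}$, this shows that

$$\int p_jp_kP_z\,d\nu_0=\frac{p_j(X_z)z^k}{U_z}\qquad(j\le k). \tag{16}$$

For $z=\eta$, the right-hand side is $\eta^{k-j}$.

Let $\mathbf 1_{X_z}$ be the unit mass at $X_z$, and define the signed measure

$$\nu_z=\frac{\mathbf 1_{X_z}}{U_z^2}+\left(1+\frac{V_zP_z-P_\eta}{U_z}\right)\nu_0 .$$

By (16), for $j\le k$,

$$\int p_jp_k\,d\nu_z=z^{-j-k}-\frac{V_zz^{j-k}+\eta^{k-j}}{U_z}+\int p_jp_k\,d\nu_0 .$$

Since $V_z+1=U_z$ and $V_z/z+\eta=zU_z$, we obtain

$$\int p_k^2\,d\nu_z=z^{-2k},\qquad\int p_kp_{k+1}\,d\nu_z=z^{-2k-1}-z .$$

Hence $\nu=\frac{1-r}2\nu_\xi+\frac{1+r}2\nu_{-\xi}$ satisfies (15) and has total mass $1$.

It remains to prove that $\nu\ge0$. Its two added point masses are positive, and $U_{\pm\xi},V_{\pm\xi}>0$. On $[-2,2]$ we have $P_{\pm\xi}>0$ and $P_\eta\le(1+\eta)/(1-\eta)$. So the density of $\nu$ with respect to $\nu_0$ there is at least $1-W$, where

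$$W=\left(\frac{1-r}{2U_\xi}+\frac{1+r}{2U_{-\xi}}\right)\frac{1+\eta}{1-\eta}=\frac{(1-\xi^2)(1+r\xi^2)}{1-r\xi^4}\cdot\frac{(1-r\xi^2)(1+r\xi^3)}{(1-r\xi^3)(1+r\xi^4)} .$$

In the last two fractions, the denominator exceeds the numerator by $\xi^2(1-r)$ and by $r\xi^2(1-\xi)^2+r^2\xi^5(1-\xi^2)$, respectively. Thus $W<1$. ∎

**Theorem 3.2.** *Fix $\theta>0$. For every sufficiently large $\kappa$ there is $r\in(0,1)$ with the following property. For every $N$, there are a strictly convex quadratic with condition number at most $\kappa$, in a dimension depending on $N$, and a starting point for which Algorithm 1 with exact line search gives*

$$f_k=r^{2k}f_0>0\qquad(0\le k\le N).$$

*As $\kappa\to\infty$,*

$$1-r\sim\begin{cases}2\sqrt{(1-\theta)/\kappa},&0<\theta<1,\\ 2\kappa^{-2/3},&\theta=1,\\ 2/(\min\{\theta-1,1\}\,\kappa),&\theta>1.\end{cases}$$

**Proof.** *Case 1: $\theta\ge2$.* Take $A=\operatorname{diag}(1,\kappa)$, $g_0=(1,1)^T$ and $r=(\kappa-1)/(\kappa+1)$. Steepest descent gives $g_k=r^k(1,(-1)^k)^T$. Along this run $t_{k-1}=u_{k-1}<u_k$, so (10) gives $\zeta_k=0$. Algorithm 1 therefore produces the same run.

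*Case 2: $0<\theta<2$.* Take $r,\xi\in(0,1)$, to be chosen below, and the measure $\nu$ of Lemma 3.2. Put

$$\beta=r^2\xi^2,\qquad b=1-r^2\xi^4,\qquad\lambda(X)=1+\beta-r\xi X .$$

On the support of $\nu$,

$$(1-r)(1-r\xi^2)\le\lambda\le(1+r)(1+r\xi^2). \tag{17}$$

We first work in the Hilbert space $L^2(d\nu/\lambda)$, with $A$ equal to multiplication by $\lambda$ and $f(x)=\frac12\langle x,Ax\rangle$. The vectors $v_k=(r\xi)^kp_k$ satisfy

$$v_0=1,\qquad v_1=\beta+b-\lambda,\qquad v_{k+1}=(1+\beta-\lambda)v_k-\beta v_{k-1}.$$

By (15),

$$\langle v_k,Av_k\rangle=r^{2k},\qquad\langle v_{k+1},Av_k\rangle=\beta^{k+1}-r^{2k+2}. \tag{18}$$

Define $g_0=-bv_0$, $g_k=\beta v_{k-1}-v_k$ for $k\ge1$, and $x_k=A^{-1}g_k$. The recurrence for $v_k$ gives $g_{k+1}-g_k=Av_k$, that is, $x_{k+1}=x_k+v_k$. From (18),

$$\|g_{k+1}\|^2-\|g_k\|^2=\langle g_{k+1}+g_k,Av_k\rangle=\begin{cases}r^2-b,&k=0,\\ r^{2k+2}-r^{2k},&k\ge1.\end{cases}$$

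By (17) and (18), $v_k\to0$, and so $g_k\to0$. Hence $\|g_0\|^2=b$ and $\|g_k\|^2=r^{2k}$ for $k\ge1$.

It follows that $\langle g_1,v_0\rangle=-\|g_0\|^2/b+1=0$. For $k\ge1$, induction gives

$$\langle g_{k+1},v_k\rangle=-\|g_k\|^2+\beta\langle g_k,v_{k-1}\rangle+r^{2k}=0 .$$

All steps are therefore exact. Thus $f_k-f_{k+1}=\frac12r^{2k}$, and since $f_k\to0$, we get $f_k=r^{2k}f_0$.

With $d_0=bv_0=-g_0$ and $d_k=v_k$ for $k\ge1$, this is a run of (2) with $\beta_1=\beta/b$ and $\beta_k=\beta$ for $k\ge2$. In both cases $\beta_k=\xi^2\beta_k^{FR}$. By (8), $t_0=1/b$ and $t_k=r^{-2k}+\xi^4t_{k-1}$, so $t_k=r^{-2k}/b$. By (10), the run is a run of Algorithm 1 provided that $\xi^2=1-\theta b/(2r^2)$. With $y=1-\xi^2$, this condition is

$$r^{-2}=1+y^2+\frac{2(1-\theta)}{\theta}\,y . \tag{19}$$

Equation (19) defines $r\in(0,1)$ for each $y\in(y_0,1)$, where $y_0=2(\theta-1)_+/\theta$. By (17), the condition number is at most

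$$\kappa(y)=\frac{(1+r)(1+r\xi^2)}{(1-r)(1-r\xi^2)} .$$

This function is continuous and tends to infinity as $y\downarrow y_0$. So for large $\kappa$ we can solve $\kappa(y)=\kappa$, with $y\to y_0$ as $\kappa\to\infty$. In this limit:

- If $\theta<1$, then $1-r\sim(1-\theta)y/\theta$ and $\kappa\sim4\theta^2/((1-\theta)y^2)$.
- If $\theta=1$, then $1-r\sim y^2/2$ and $\kappa\sim8/y^3$.
- If $1<\theta<2$, then $\xi^2\to(2-\theta)/\theta$ and $\kappa\sim2/((\theta-1)(1-r))$.

These give the stated asymptotics. Finally, restrict $f$ to the span of $x_0,\dots,x_N,g_0,\dots,g_N$. The restriction is a finite-dimensional quadratic with no larger condition number, and it has the same values and gradients at $x_0,\dots,x_N$. ∎

**Remark 3.1.** Let $\varphi_k$ be the angle between $d_k$ and $-g_k$. In this section,

$$\beta_k^\theta=\left(\beta_k^{FR}-\tfrac\theta2\cos^2\varphi_{k-1}\right)_+ .$$

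Suppose that the parameter of linear CG is lowered at each step by an arbitrary amount up to $c\cos^2\varphi_{k-1}$, while remaining nonnegative. Theorems 3.1 and 3.2 show that the $O(\sqrt\kappa\log\frac1\epsilon)$ bound survives all such perturbations if and only if $c<\frac12$.

## 4. Global Convergence Properties for General Functions

We now allow nonconvex functions and arbitrary SWP steps.

**Assumption 1**

I. The level set $\{x:f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\inf f\le\Delta$.

II. The function $f$ is twice continuously differentiable on $\mathbb R^n$, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $M$-Lipschitz.

With inexact steps, the first-order term in the recurrence for $t_k$ no longer cancels at $\theta=1$. The next lemma shows that it telescopes when we pass to $t_k-c_ku_k$.

**Lemma 4.1.** *For Algorithm 1, the quantities $E_k=t_k-c_ku_k$ satisfy $E_0=0$ and*

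$$E_k-E_{k-1}\le c_{k-1}(u_{k-1}-u_k)+c_{k-1}u_k\left(1-\ell_{k-1}-2\theta\rho_{k-1}\right)_++\frac{4u_k^2}{t_{k-1}}. \tag{20}$$

**Proof.** Write $c,\ell,\rho,t$ for the quantities with index $k-1$. Put $u=u_k$ and $y=1-\zeta_k=\min\{1,\theta\rho cu/t\}$. By (8), and because $\ell c\le1$ by (9),

$$E_k-E_{k-1}-c(u_{k-1}-u)=(1-\zeta_k\ell)cu-(1-\zeta_k^2)t\le(1-\ell)cu+\phi(y),$$

where $\phi(y)=yu-(2y-y^2)t$ is convex.

Let $w=c\min\{\theta\rho,(1-\ell)/2\}$. By (9), $0\le w\le\frac32$. Either $y=1$ or $wu/t\le y\le1$. At these two endpoints,

$$\phi(wu/t)=-2wu+(w+w^2)\frac{u^2}t,\qquad\phi(1)=u-t\le-3u+\frac{4u^2}t .$$

Both values are at most $-2wu+4u^2/t$, and so is $\phi(y)$. Since $(1-\ell)c-2w=c(1-\ell-2\theta\rho)_+$, inequality (20) follows. ∎

**Theorem 4.1.** *Let Assumption 1 hold, and suppose that Algorithm 1 takes $N$ steps with $\|g_k\|>\epsilon$ for $0\le k<N$. There is a constant $C$, depending only on $\delta$ and $\sigma$, such that $N\le\exp(CL\Delta\epsilon^{-2})$ for every $\theta\ge0$, and*

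$$N\le C\left(\frac{L\Delta}{\epsilon^2}+\frac{L^3\Delta^3}{\epsilon^6}+\frac{LM^2\Delta^5}{\epsilon^8}\right)\qquad\text{for every }\theta\ge1. \tag{21}$$

**Proof.** The constant $C$ may change from line to line. Put

$$h_k=\|s_k\|,\qquad a_k=\frac{|g_k^Td_k|}{\|d_k\|}=\frac{c_k}{\sqrt{t_k}},\qquad D_k=f_k-f_{k+1}=\rho_ka_kh_k .$$

Condition (3) gives $D_k\ge\delta a_kh_k$, and (4) gives $Lh_k\ge(1-\sigma)a_k$. By (9),

$$h_k\le CD_k\sqrt{t_k},\qquad\frac1{t_k}\le CLD_k,\qquad\sum_{k<N}\frac1{t_k}\le CL\Delta . \tag{22}$$

*Case 1: any $\theta\ge0$.* By (8) and (9), $t_k\le3(k+1)\epsilon^{-2}$ for $k<N$. Then (22) gives $\log(N+1)\le CL\Delta\epsilon^{-2}$.

*Case 2: $\theta\ge1$.* We bound the three terms of (20), at index $k+1<N$, by multiples of $D_k$. First,

$$|u_k-u_{k+1}|\le2\epsilon^{-3}\|g_{k+1}-g_k\|\le CL\epsilon^{-3}D_k\sqrt{t_k}.$$

Second, the slopes of $f$ at the two ends of step $k$ are $-a_k$ and $\ell_ka_k$. The error bound for the trapezoidal rule gives

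$$\left|D_k-\tfrac12(1-\ell_k)a_kh_k\right|\le\frac{Mh_k^3}{12}.$$

Since $\theta\ge1$, and a minimum is at most a geometric mean,

$$(1-\ell_k-2\theta\rho_k)_+\le(1-\ell_k-2\rho_k)_+\le\min\left\{\frac32,\frac{Mh_k^2}{6a_k}\right\}\le\frac{h_k}2\sqrt{\frac M{a_k}}\le C\sqrt M\,D_k\,t_k^{3/4}.$$

Third, $u_{k+1}^2/t_k\le CL\epsilon^{-4}D_k$ by (22).

Let $T=\max_{k<N}t_k$. Summing (20) and using $\sum D_k\le\Delta$, we obtain

$$T\le2\epsilon^{-2}+C\Delta\left(L\epsilon^{-3}T^{1/2}+\sqrt M\,\epsilon^{-2}T^{3/4}+L\epsilon^{-4}\right).$$

One of the four terms on the right is at least $T/4$. Therefore

$$T\le C\left(\epsilon^{-2}+L^2\Delta^2\epsilon^{-6}+M^2\Delta^4\epsilon^{-8}+L\Delta\epsilon^{-4}\right).$$

The last term is the geometric mean of the first two and can be dropped. Finally, (22) gives $N\le CL\Delta T$. ∎

For the lower bounds we prescribe a run and then interpolate a function, as in Powell [18] and Cartis et al. [3]. We use Whitney's extension theorem in the following form [19, Chapter VI, Theorem 4]. Suppose that a polynomial $q_x$ of degree at most two is attached to each point $x$ of a closed set in $\mathbb R^3$, and that

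$$\|\nabla^jq_x(x)\|\le K,\qquad\|\nabla^j(q_x-q_y)(x)\|\le K\|x-y\|^{3-j}\qquad(j=0,1,2)$$

for all $x,y$ in the set. Then some $C^2$ function $f$ on $\mathbb R^3$ agrees with $q_x$ to second order at each such $x$. Moreover, $f$, $\nabla f$, $\nabla^2f$ and the Lipschitz constant of $\nabla^2f$ are bounded by an absolute multiple of $K$.

**Lemma 4.2.** *Let $x_0,\dots,x_N\in\mathbb R^3$ have steps $s_k=h_ke_k$, where $h_k>0$ and $e_k$ is a unit vector with third coordinate $1/\sqrt2$. Let numbers $f_k$, vectors $g_k$ and symmetric matrices $H_k$ be bounded in norm by $K\ge1$. Suppose that, for $k<N$,*

$$\begin{gathered}\|H_{k+1}-H_k\|\le Kh_k,\qquad\|g_{k+1}-g_k-H_ks_k\|\le Kh_k^2,\\ \left|f_{k+1}-f_k-\tfrac12(g_k+g_{k+1})^Ts_k\right|\le Kh_k^3 .\end{gathered} \tag{23}$$

*Then there is a function $f$ with $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ that satisfies Assumption 1 with $L,M,\Delta$ at most an absolute multiple of $K$.*

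**Proof.** Let $q_k$ be the quadratic with value $f_k$, gradient $g_k$ and Hessian $H_k$ at $x_k$. By (23), $\nabla^j(q_{k+1}-q_k)(x_{k+1})=O(Kh_k^{3-j})$ for $j=0,1,2$.

For $i<l$, put $h=h_i+\dots+h_{l-1}$. The third coordinate shows that $h\le\sqrt2\|x_l-x_i\|$. If $i\le k<l$, then both $x_i$ and $x_l$ lie within distance $h$ of $x_{k+1}$. At these two points, therefore, $\nabla^j(q_{k+1}-q_k)=O(Kh_kh^{2-j})$. Summing over $k$ gives Whitney's conditions with constant $O(K)$.

To make the level sets bounded, add $\chi(\|x\|-R)$ to the extension. Here $R>1+\max_k\|x_k\|$, and $\chi\ge0$ is a fixed smooth function with $\chi(y)=0$ for $y\le0$ and $\chi(y)=y$ for $y\ge1$. The second and third derivatives of this term are bounded by absolute constants. ∎

**Theorem 4.2.** *Fix $L,M,\Delta>0$ and $0\le\theta<1/(2\delta)$. There is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a function on $\mathbb R^3$ satisfying Assumption 1 and $N$ steps of Algorithm 1 along which $\|g_k\|>\epsilon$, where*

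$$N\ge\exp(c\,\epsilon^{-2})\quad\text{if }\theta<1,\qquad N\ge c\,\epsilon^{-8}\quad\text{if }\theta\ge1 .$$

*Each of these steps satisfies (3) and $g_{k+1}^Td_k=0$.*

**Proof.** Implied constants depend only on $\theta$ and $\delta$. Multiplying $f$ by a positive constant does not change the admissible sequences of iterates. It therefore suffices to obtain $\|g_k\|\ge\epsilon$ with $L,M,\Delta=O(1)$, and then to rescale $f$ and $\epsilon$ by constant factors.

*Geometry.* The iterates will lie on a helical polygon. Let $R(\tau)$ be the rotation through $\tau$ about the third axis, and let $e=(1,0,1)^T/\sqrt2$. For $0<\tau\le\pi$, the angle $\omega(\tau)$ between $e$ and $R(-\tau)e$ satisfies $\cos\omega=\cos^2(\tau/2)$. Thus

$$\sin\omega(\tau)=\sin(\tau/2)\sqrt{1+\cos^2(\tau/2)}.$$

This function is smooth, increases from $0$ to $1$, and lies between two positive multiples of $\tau$. Put

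$$n(\tau)=\frac{\cos\omega(\tau)\,R(-\tau)e-e}{\sin\omega(\tau)} .$$

This unit vector is orthogonal to $R(-\tau)e$ and satisfies $n^Te=-\sin\omega$. It extends smoothly to $[0,\pi]$, with $n(0)=(0,-1,0)^T$ and $n(\pi)=-e$.

Suppose that positive numbers $\gamma_k$, $h_k$ and $\rho_k\ge\delta$ are given. Put $u_k=\gamma_k^{-2}$ and $t_0=u_0$, define $t_k$ by (11), and put $a_k=t_k^{-1/2}$. Since $t_k\ge u_k$, there is a unique $\tau_k\in(0,\pi]$ with $\sin\omega(\tau_k)=a_k/\gamma_k$. With $R_k=R(\tau_1+\dots+\tau_k)$, $x_0=0$ and $f_0=0$, define

$$e_k=R_ke,\qquad g_k=\gamma_kR_kn(\tau_k),\qquad d_k=\gamma_k^2\sqrt{t_k}\,e_k,$$

$$x_{k+1}=x_k+h_ke_k,\qquad f_{k+1}=f_k-\rho_ka_kh_k .$$

Then $d_0=-g_0$, $g_k^Te_k=-a_k$ and $g_{k+1}^Te_k=0$. So $u_k,t_k,\rho_k$ have the meanings given in (7), with $c_k=1$ and $\ell_k=0$.

Moreover, $d_k+g_k=\gamma_k\cot\omega(\tau_k)\,e_{k-1}$ is a nonnegative multiple of $d_{k-1}$ with squared norm $\gamma_k^4(t_k-u_k)$. By (10) and (11), it equals $\beta_k^\theta d_{k-1}$. These data are therefore a run of Algorithm 1 on any function that interpolates them.

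It remains to choose the scalars and the matrices $H_k$ so that Lemma 4.2 applies with $K=O(1)$. Note that the left-hand side of the last condition in (23) is $|\frac12-\rho_k|a_kh_k$.

*Stage 1: long steps that raise $t_k$ to $\epsilon^{-8}$.* Take $\gamma_0=\epsilon$. As long as $t_k<\epsilon^{-8}$, take

$$\gamma_{k+1}=\epsilon,\qquad\rho_k=\delta,\qquad h_k=\sqrt{a_k}.$$

Since $\theta\delta<\frac12$, (11) and (12) show that each increment of $t_k$ lies between $(1-2\theta\delta)\epsilon^{-2}$ and $\epsilon^{-2}$. Thus $t_k$ has order $(k+1)\epsilon^{-2}$, and the first index $k_1$ with $t_{k_1}\ge\epsilon^{-8}$ is $O(\epsilon^{-6})$. The total decrease of $f_k$ in this stage is

$$\delta\sum_{k<k_1}t_k^{-3/4}=O\left(\epsilon^{3/2}k_1^{1/4}\right)=O(1).$$

Put $H_k=0$ for $k\le k_1$. For $k<k_1$ we have $\tau_{k+1}\le\tau_k$, and hence

$$\|g_{k+1}-g_k\|=\epsilon\|R(\tau_{k+1})n(\tau_{k+1})-n(\tau_k)\|=O(\epsilon\tau_k)=O(a_k)=O(h_k^2).$$

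Also $a_kh_k=h_k^3$. So (23) holds for $k<k_1$.

*Stage 2: short steps.* Put $N=k_1+m$, where

$$(\gamma,m)=\begin{cases}\left(\epsilon,\lfloor\exp(\epsilon^{-2})\rfloor\right),&\theta<1,\\ \left(1,\lfloor\epsilon^{-8}/(2\theta)\rfloor\right),&\theta\ge1.\end{cases}$$

For $k_1\le k<N$, take $\gamma_{k+1}=\gamma$ and $\rho_k=\frac12$. Take $h_{k_1}=1$, and $h_k=\gamma\tau_k$ for $k>k_1$.

For small $\epsilon$, induction shows that $t_k\ge\frac12\epsilon^{-8}$ throughout this stage, that the truncation is inactive, and that

$$t_{k+1}-t_k=\frac{1-\theta}{\gamma^2}+\frac{\theta^2}{4\gamma^4t_k}. \tag{24}$$

Indeed, $t_k$ increases if $\theta<1$, and it falls by less than $\theta$ per step if $\theta\ge1$.

We have $\sum_{k_1<k<N}1/t_k=O(1)$. For $\theta\ge1$, this follows from the choice of $m$. For $\theta<1$, it follows from $t_{k_1+j}\ge(1-\theta)j\epsilon^{-2}$ and $\log m\le\epsilon^{-2}$. Since $a_kh_k=O(1/t_k)$ for $k>k_1$, all the $f_k$ are $O(1)$.

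For $k>k_1$ we have $\tau_k=O(\epsilon^3)$, so $\tau_k\le\gamma$. By (24), the quantity $\gamma^2t_k=1/\sin^2\omega(\tau_k)$ changes by $O(1)$ per step. Consequently

$$\tau_{k+1}-\tau_k=O(\tau_k^3). \tag{25}$$

The function $v(\tau)=(R(\tau)-I)n(\tau)/\tau$ is smooth at $0$. It satisfies $v(0)=(1,0,0)^T=S_0e$, where $S_0=\operatorname{diag}(\sqrt2,\sqrt2,0)$. With $w=v(\tau)-v(0)$, put

$$S(\tau)=S_0+we^T+ew^T-(w^Te)ee^T,\qquad H_k=R_kS(\tau_k)R_k^T\quad(k>k_1).$$

The matrix $S(\tau)$ is symmetric and smooth in $\tau$, with $S(\tau)e=v(\tau)$ and $S(\tau)=S_0+O(\tau)$. Since $S_0$ commutes with every $R(\tau)$, (25) gives, for $k_1<k<N$,

$$\|H_{k+1}-H_k\|=\|R(\tau_{k+1})S(\tau_{k+1})R(\tau_{k+1})^T-S(\tau_k)\|=O(\tau_k^2)=O(h_k),$$

$$g_{k+1}-g_k=\gamma R_k\left(\tau_kv(\tau_k)+O(\tau_k^3)\right)=H_ks_k+O(h_k^2).$$

The last estimate in each line uses $\tau_k\le\gamma$. The third condition in (23) holds because $\rho_k=\frac12$. At $k=k_1$, all three conditions hold because $h_{k_1}=1$ and the data are bounded.

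Lemma 4.2 now gives a function with $L,M,\Delta=O(1)$ on which the run takes $N\ge m$ steps with $\|g_k\|\ge\epsilon$. ∎

**Remark 4.1.** The range $\theta<1/(2\delta)$ always contains $\theta=1$. For the value $\delta=0.01$ used in [2], it is $\theta<50$. Some such restriction is necessary. If $2\theta\delta\ge1+\sigma$, then the middle term of (20) vanishes, and the proof of Theorem 4.1 gives (21) without its last term.

## 5. Conclusion

The function-value term of [2], added to the FR direction and truncated as in (6), has a critical weight. Below $\theta=1$, the method keeps the $\sqrt\kappa$ rate on quadratics with exact steps, but it can need exponentially many SWP steps under Assumption 1. Above $\theta=1$, it is polynomial under Assumption 1, but its worst case on quadratics has the same order as steepest descent. At $\theta=1$, the weight chosen in [2], the sharp orders are $\kappa^{2/3}$ and $\epsilon^{-8}$.

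Two questions remain open: whether the factor $r$ of Theorem 3.2 is the exact worst-case asymptotic factor, and what the sharp nonconvex exponent is for $\theta\ge1/(2\delta)$.
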